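# Limits of AI-Image Watermark Detectors: A Proof by Overlapping Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks for AI-generated images can be attacked by diffusion purification, which adds Gaussian noise to an image and then denoises it. Saberi et al. (2023) proved that after this attack, the evasion and spoofing errors of every detector obey a lower bound that depends only on the noise level and a Wasserstein distance. We give a short, self-contained proof of their theorem, with the same constant and no additional assumptions. Slicing the Gaussian density horizontally reduces the theorem to the fact that an interval of length $L$, shifted by $\rho$, sticks out of its old position by $\min(\rho,L)$. The proof needs neither the total variation distance between Gaussians nor the concavity of the error function.

## 1 Introduction

A watermark detector can fail in two ways. It can miss a watermarked image (evasion), or it can flag an image that carries no watermark (spoofing). Saberi et al. (2023) showed that when the watermark is subtle, an attacker can prevent these two error rates from both being small. The attacker needs no knowledge of the detector.

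Specifically, let $\mathcal R$ and $\mathcal F$ be the laws of non-watermarked and watermarked images, and let $\mathcal R^t$ and $\mathcal F^t$ be their laws after purification. The main theorem of that paper states that every detector $D$ satisfies

$$e_0(\mathcal F^t,D)+e_1(\mathcal R^t,D)\ \ge\ 1-\mathsf{erf}\!\left(\frac{\sqrt{\bar\alpha_t}\,\mathsf W(\mathcal R,\mathcal F)}{2\sqrt{2(1-\bar\alpha_t)}}\right).$$

Here $e_0$ and $e_1$ are the two error rates, $\mathsf W$ is the Wasserstein distance, and $\bar\alpha_t$ sets the noise level.

The existing proof has two analytic parts. One finds how well two shifted Gaussians can be told apart. The other uses the concavity of the answer to pass from a fixed shift to a random one. We replace both with a single observation: conditionally on one auxiliary variable, a Gaussian is uniform on an interval. For uniform noise, both parts are comparisons of lengths.

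**Summary of Contributions.**

1. We prove the theorem from the definitions, for arbitrary image distributions and arbitrary, possibly randomized, denoisers and detectors.
2. We remove the two analytic parts of the earlier proof. The error function appears only in the last line, as the name of a probability.

## 2 Prior Work

**Diffusion Purification.** Nie et al. (2022) proposed purification as a defense against adversarial examples. The bound above is Theorem 1 of Saberi et al. (2023). Their second theorem, on classifier-based detectors, is a separate result that we do not treat. Zhao et al. (2023) concurrently gave a removal guarantee for watermarks of bounded norm. Gu et al. (2026) study related questions through Pinsker's inequality and mutual information.

**Smoothing under Wasserstein Shifts.** The shortest earlier route to the theorem that we know is the argument of Kumar et al. (2022). They show that a smoothed $[0,1]$-valued function changes in mean by at most $\psi(\mathsf W)$, whenever $\psi$ is a concave increasing bound on the total variation between shifted copies of the noise. Saberi et al. use the same argument and quote the Gaussian formula for $\psi$. A derivation of that formula appears in Kumar et al. (2023, Appendix C). Kuwada and Sturm (2012) obtain related total variation bounds on manifolds by reflection coupling of diffusions.

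**Slicing a Density.** The representation of unimodal laws as mixtures of uniform laws is due to Khinchin (1938). Horizontal slicing is also classical. Anderson (1955) uses level sets to compare translates of a symmetric unimodal density. Wilson (2000), whose construction is the closest to ours, uses horizontal layers to couple shifted Gaussians. The elementary bound for shifted uniform noise appears in Kumar et al. (2022), as a case separate from the Gaussian one. Our contribution is to average over the Wasserstein coupling *inside each slice*, so that the uniform case yields the Gaussian theorem with its exact constant. We invoke no result from these works.

## 3 Watermark Detection after Diffusion Purification

This section states the theorem and compares the two arguments. The complete proof is in Appendix A.

### 3.1 The error bound

Let $\mathcal R$ and $\mathcal F$ be Borel probability measures on $\mathbb R^d$. All maps are assumed measurable.

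**Definition 1 (Evasion and Spoofing Errors).** A detector is a possibly randomized map $D:\mathbb R^d\to\{0,1\}$, where $1$ means "watermarked". Its errors are

$$e_0(\mathcal F,D)=\mathbb P_{x\sim\mathcal F}[D(x)=0],\qquad e_1(\mathcal R,D)=\mathbb P_{x\sim\mathcal R}[D(x)=1].$$

The Wasserstein distance is $\mathsf W(\mathcal R,\mathcal F)=\inf\mathbb E\|Y-X\|_2$. The infimum is over couplings, that is, random pairs $(X,Y)$ with $X\sim\mathcal R$ and $Y\sim\mathcal F$.

**Definition 2 (Diffusion Purification).** Fix $\bar\alpha_t\in(0,1)$. Given an image $x_0$, draw

$$x_t\sim\mathcal N\big(\sqrt{\bar\alpha_t}\,x_0,\ (1-\bar\alpha_t)I\big)$$

and apply a fixed, possibly randomized, denoiser to $x_t$. The output has law $\mathcal R^t$ when $x_0\sim\mathcal R$, and law $\mathcal F^t$ when $x_0\sim\mathcal F$.

**Theorem 1 (Saberi et al., 2023).** *For every denoiser and every detector $D$,*

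$$e_0(\mathcal F^t,D)+e_1(\mathcal R^t,D)\ \ge\ 1-\mathsf{erf}\!\left(\frac{\sqrt{\bar\alpha_t}\,\mathsf W(\mathcal R,\mathcal F)}{2\sqrt{2(1-\bar\alpha_t)}}\right).$$

The endpoints of the noise schedule, with the right side read as a limit, are trivial. If $\bar\alpha_t=0$ or $\mathsf W=0$, then $\mathcal R^t=\mathcal F^t$ and the errors sum to $1$. If $\bar\alpha_t=1$ and $\mathsf W>0$, the right side is $0$. For purification in a latent space, apply the theorem to the latent distributions and treat the decoder as part of the detector.

### 3.2 Comparison with the earlier proof

Both arguments start from a coupling of $\mathcal R$ and $\mathcal F$. Both use the isotropy of the noise to work along the direction in which the two coupled images differ. Write $\rho$ for the distance between these images. From this point, a self-contained version of the earlier proof must do four things:

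1. identify the optimal test between two shifted Gaussians, by comparing their densities;
2. evaluate the advantage of that test as a function of $\rho$;
3. verify that this function is concave;
4. apply Jensen's inequality.

Our proof instead conditions on the length $L$ of a random horizontal chord of the Gaussian density. Steps 1 and 2 give way to the overlap of two intervals. Steps 3 and 4 give way to

$$\mathbb E[\min(\rho,L)\mid L]\le\min(\mathbb E\rho,L),$$

which holds because a minimum is at most each of its arguments. We never need the law of $L$, because the resulting fraction of the chord is itself a conditional probability.

The auxiliary steps of Saberi et al. are also unnecessary: the passage from errors to total variation, the data-processing inequality, and the choice of an optimal coupling. The first two are avoided by working with a $[0,1]$-valued function, as Kumar et al. (2022) already do.

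## 4 Conclusion

The trade-off between evasion and spoofing errors under diffusion purification is an average of statements about overlapping intervals. On a chord of length $L$, an average shift of $w$ gives the detector an advantage of at most $\min(w,L)/L$. This is the fraction of the chord that lies within $w/2$ of its midpoint. Averaging over chords gives the Gaussian mass of $[-w/2,w/2]$, which is the error function term in the theorem.

## Appendix A: Proof of Theorem 1

**Statement.** *With $\sigma=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$, every denoiser and every detector $D$ satisfy*

$$1-e_0(\mathcal F^t,D)-e_1(\mathcal R^t,D)\ \le\ \mathsf{erf}\!\left(\frac{\mathsf W(\mathcal R,\mathcal F)}{2\sqrt2\,\sigma}\right).$$

*Proof.* The denoiser receives $\sqrt{\bar\alpha_t}\,(x_0+Z)$, where $Z\sim\mathcal N(0,\sigma^2I)$. Let $f(z)\in[0,1]$ be the probability that $D$ outputs $1$ when the denoiser receives $\sqrt{\bar\alpha_t}\,z$. We may assume $\mathsf W(\mathcal R,\mathcal F)<\infty$. Take any coupling $(X,Y)$, write $Y=X+\rho u$ with $\rho\ge0$ and $\|u\|_2=1$ (a fixed $u$ if $\rho=0$), and put $w=\mathbb E\rho$.

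Independently, pick a uniform point in the region between the horizontal axis and the graph of the $\mathcal N(0,\sigma^2)$ density. Let $N$ be its abscissa, and let $J=[-L/2,L/2]$ be the horizontal chord of the region through it. Then $N\sim\mathcal N(0,\sigma^2)$, and given $L$, the variable $N$ is uniform on $J$. Let $V$ be the projection onto $u^\perp$ of a further independent $\mathcal N(0,\sigma^2I)$ vector. Given $(X,Y)$, the vector $Z=V+Nu$ has law $\mathcal N(0,\sigma^2I)$, so it can serve as the noise for both images.

Condition on $X,Y,V,L$, and put $h(s)=f(X+V+su)$. Since $0\le h\le1$,

$$\mathbb E\big[f(Y+Z)-f(X+Z)\,\big|\,X,Y,V,L\big]
=\frac1L\left(\int_{J+\rho}h-\int_Jh\right)
\le\frac{|(J+\rho)\setminus J|}{L}
=\frac{\min(\rho,L)}{L}.$$

Taking expectations,

$$1-e_0(\mathcal F^t,D)-e_1(\mathcal R^t,D)
\ \le\ \mathbb E\,\frac{\min(\rho,L)}{L}
\ \le\ \mathbb E\,\frac{\min(w,L)}{L}
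\ =\ \mathbb P\Big[|N|\le\frac w2\Big]
\ =\ \mathsf{erf}\!\left(\frac{w}{2\sqrt2\,\sigma}\right).$$

The second inequality holds because $\mathbb E[\min(\rho,L)\mid L]$ is at most both $\mathbb E[\rho\mid L]=w$ and $L$. The equality after it holds because $N$ is uniform on $J$ given $L$. Now let $w$ tend to its infimum $\mathsf W(\mathcal R,\mathcal F)$. $\qquad\blacksquare$
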